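# The Exact Range of Lossless Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinberg showed that a link of small rate $r$ from a strongly more capable relay increases capacity by exactly $r$. We determine where this additive law ends. For discrete memoryless primitive relay channels with arbitrarily dependent outputs, we give a single-letter formula for the largest such $r$ in three cases: the input is binary; the channel to the relay has no zero entries; or the relay is less noisy and each of its symbols is possible under all inputs or under only one. Some restriction is necessary, since the formula is exceeded on stochastically degraded channels with arbitrarily small less noisy coefficient. We also give a corresponding converse for a class of cooperative broadcast channels, and the exact range of the additive law for ordered diamond channels with indecomposable noise.

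**Index Terms.** Common information, conference links, cut-set bound, diamond channels, primitive relay channels.

## I. Introduction

A conference link of rate $r$ can add at most $r$ to the rate of the receiver that it serves. When it adds exactly $r$, the cut-set bound is met and capacity is known. Steinberg [1] gave conditions for this to happen in broadcast, primitive relay and diamond channels. We ask how far these conditions can be relaxed.

Consider the primitive relay channel (PRC), with input $X$, relay output $Z$ and destination output $Y$. Let $C_2=\max I(X;Y)$, and let $r^*$ be the largest link rate $r$ at which the capacity is $C_2+r$. By [1, Theorem 2], if $\eta I(X;Z)\ge I(X;Y)$ for all inputs, decode and forward (D&F) gives $r^*\ge(1-\eta)C_2/\eta$. This condition involves only the marginals of the channel, but $r^*$ depends on the joint law. For instance, if $Z$ is a function of $(X,Y)$, the relay can attain the full gain by hashing its output, without decoding [4].

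The closest converse is due to El Gamal, Gohari and Nair [6, Remark 10], who extended a result of Zhang [5]. They showed that partial D&F attains $r^*$ when $Z$ and $Y$ are independent given $X$. For dependent outputs a difficulty remains. Their auxiliary variable may depend jointly on $X$ and $Z$, although no terminal observes both. The difficulty already arises when the two receivers share a fading state, and their bound [6, Proposition 1] may then coincide with the cut-set bound (Example 2).

We resolve this difficulty for the classes listed in the abstract. The converse applies the relay's function to many slightly perturbed copies of its observation. The copies in which a given position was overwritten are blind to the noise at that position, and they act as a decoded layer. Once there are enough of them, the other copies act as a compression of the relay's symbol. This yields the Markov structure of Cover and El Gamal's combined scheme [3, Theorem 7]. The argument locates $r^*$ exactly. It does not give the capacity above $r^*$.

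The proof borrows several tools. The telescoping of past and future outputs follows [6]. The number of copies is chosen by an entropy increment argument, as in pinning lemmas [12]. One step uses reverse hypercontractivity [10], which Liu and Özgür [11] applied to relay channels. Our broadcast result is a converse to the range obtained in [2]. Our diamond result uses a connection with the wiretap problem of [13]. Other upper bounds for diamond channels, without a direct link, appear in [7].

Section II introduces lossless cooperation and the basic inequality. Sections III, IV and V treat broadcast, primitive relay and diamond channels. The proofs are collected in Section VI, and the examples are derived in the Appendix.

## II. Lossless cooperation

Let $W(z,y|x)$ be a channel with finite alphabets, in which every $z$ can occur. The outputs $Z,Y$ are called $Y_1,Y_2$ in [1]. Put $C_1=\max I(X;Z)$, and let $\mathcal P^*$ be the set of input laws with $I(X;Y)=C_2$. Information is measured in bits, and $H_b$ is the binary entropy. The index $Q$ is uniform on $[1:n]$ and independent of the code and the channel. For any variable $U$, write
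$$a(U)=I(U;Z)-I(U;Y).$$

**Definition 1.** A sequence of relay messages $J=J(Z^n)$ is *lossless* for the inputs $X^n$ if $H(J|X^n,Y^n)=o(n)$. A pair $(U,T)$ of finite random variables is *admissible* if $U-X-(Z,Y)$ is a Markov chain and $T$ is both a function of $(U,Z)$ and a function of $(U,X,Y)$.

Every admissible pair satisfies
$$I(U;Z)+I(X;Y,T|U)=I(X;Y)+a(U)+H(T|U,Y).\tag{1}$$

The finest choice of $T$ is a conditional version of the Gács–Körner common part [8]. For $\mathcal A\subseteq\mathcal X$, join $z$ and $z'$ by an edge if $W(z,y|x)W(z',y|x)>0$ for some $x\in\mathcal A$ and some $y$. Let $t_{\mathcal A}(z)$ be the connected component of $z$. If $\mathcal A(u)$ is the support of $P_{X|U=u}$, then $T=t_{\mathcal A(U)}(Z)$ is admissible. Given $U$, any other admissible $T$ is constant along edges, so it is a function of this one.

**Definition 2.** The marginal $W(z|x)$ is *all-or-one* if every $z$ has positive probability either under all inputs or under exactly one input. It is *positive* if it has no zero entries.

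Positive channels, erasure channels and all binary-input channels are all-or-one. Neither condition restricts the dependence between $Z$ and $Y$.

**Theorem 1.** *Let $W(z|x)$ be all-or-one. For infinitely many $n$, let $G-X^n-(Z^n,Y^n)$ be a Markov chain with $G$ finite. Suppose that $J$ is lossless and $P_{X_Q}\to P_X$. Then some admissible pair with input law $P_X$ satisfies*
$$\liminf_{n}\frac1n\big[I(X^n;J,Y^n|G)-I(X^n;Z^n|G)\big]\le I(X;Y,T|U)-I(X;Z|U).$$

The proof is given in Section VI-B. In particular, for all-or-one marginals, no lossless cooperation can reverse the more capable order if
$$I\big(X;Y,t_{\mathcal A}(Z)\big)\le I(X;Z)\quad\text{for every }P_X,\text{ with }\mathcal A=\operatorname{supp}P_X.\tag{2}$$

## III. Cooperative broadcast channels

User 1 observes $Z^n$, decodes $M_1$, and sends a message $J$ of rate $r$ to user 2. User 2 decodes $M_2$ from $(J,Y^n)$. Let $\mathcal C(r)$ be the capacity region, as in [1, Definition 2], and let $R_2^0(R_1)=\max\{R_2:(R_1,R_2)\in\mathcal C(0)\}$.

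**Theorem 2.** *Let $W(z|x)$ be all-or-one and assume (2). If $(R_1,R_2^0(R_1)+r)\in\mathcal C(r)$, then*
$$R_1+R_2^0(R_1)+r\le C_1.\tag{3}$$

The proof is given in Section VI-C.

**Example 1 (BEC and BSC).** Let the marginals of users 1 and 2 be BEC($\epsilon$) and BSC($p$), where $0<p<1/2$, $0<\epsilon<H_b(p)$ and $\epsilon\notin\{p,1-p\}$. For $r\le C_1-C_2$, D&F attains $R_2^0(R_1)+r$ whenever (3) holds [2, Theorem 2]. By Theorem 2, no scheme attains it elsewhere, whatever the joint law of the outputs.

## IV. Primitive relay channels

In the PRC, user 1 has no message of its own. The capacity $C(r)$ is concave, with $C(0)=C_2$ and $C(r)\le C_2+r$. Hence $C(r)=C_2+r$ holds exactly on an interval $[0,r^*]$. Define
$$\Gamma=\sup\big\{a(U)+H(T|U,Y):\ (U,T)\text{ admissible},\ P_X\in\mathcal P^*,\ a(U)\ge0\big\}.\tag{4}$$
One may take $T=t_{\mathcal A(U)}(Z)$ and, by Carathéodory's theorem, $|\mathcal U|\le|\mathcal X|+2$. Our main result is the following.

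**Theorem 3.** *For every PRC, $r^*\ge\Gamma$. Moreover, $r^*=\Gamma$ in each of the following cases:*

1. *$W(z|x)$ is all-or-one and $Z$ is less noisy than $Y$;*
2. *the input is binary;*
3. *$W(z|x)$ is positive.*

The proof is given in Section VI-D. Cases 2 and 3 assume no order between the receivers.

**Corollary 1 (Common state).** *Let $Z=(F,Z')$ and $Y=(F,Y')$, where $F$ is independent of $X$ and all $P(z',y'|x,f)$ are positive. If $Z$ is more capable than $Y$, then $r^*=\max_{P_X\in\mathcal P^*}I(X;Z)-C_2$.*

*Proof.* Here $t_{\mathcal A}(Z)=F$, so $H(T|U,Y)=0$. By the more capable condition, $U=X$ maximizes $a(U)$. ∎

**Example 2 (Alternating fading).** Both receivers know an equiprobable state $F\in\{1,2\}$. In state 1 the relay sees $X$ through BSC($p$) and the destination sees an independent fair bit. In state 2 the destination sees $X$ through BSC($q$) and the relay sees an independent fair bit. For $0<p<q<1/2$,
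$$r^*=C_1-C_2.$$
The bound of [6, Proposition 1] equals the cut-set bound at every $r$, and gives only $r^*\le C_1$. The ratio $C_1/r^*$ is unbounded as $q\downarrow p$.

**Example 3 (Decoding and hashing).** Again the input is binary and both receivers know the state. With probability $\lambda$, the destination sees a fair bit $N$ and the relay sees $X\oplus N$. Otherwise the destination sees nothing and the relay sees $X$ through BSC($p$), $0<p<1/2$. With $*$ denoting binary convolution,
$$r^*=\max_{0\le\alpha\le1/2}\big\{\lambda H_b(\alpha)+(1-\lambda)(1-H_b(\alpha*p))\big\}.$$

One might hope that a sufficiently strong degradedness relation could replace the assumption on the zeros of $W(z|x)$. It cannot.

**Theorem 4.** *For every $\eta\in(0,1)$ there is a stochastically degraded PRC with $C_2>0$ such that $I(U;Y)\le\eta I(U;Z)$ for all $U-X-(Z,Y)$, and*
$$r^*\ge\Gamma+\frac{7}{73728}.$$

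The construction is given in Section VI-E.

## V. Diamond channels

Now two separate relays observe $Z_1^n$ and $Z_2^n$. They have links of rates $r_1$ and $r_2$ to a destination that observes $Y^n$. We continue to write $C_2=\max I(X;Y)$. A pair of random variables is *indecomposable* if the bipartite graph of its support is connected. Independent pairs are indecomposable.

**Theorem 5.** *Suppose that $(Z_j,Y)$ is indecomposable given $X=x$, for every $x$ and $j=1,2$. Suppose also that $Z_2$ is a stochastically degraded version of $Z_1$ and is less noisy than $Y$. Then the capacity is $C_2+r_1+r_2$ if and only if*
$$\begin{aligned}r_2&\le I(U;Z_2)-I(U;Y),\\ r_1+r_2&\le I(U;Z_2)+I(X;Z_1|U)-C_2\end{aligned}\tag{5}$$
*for some $U-X-(Z_1,Z_2,Y)$ with $P_X\in\mathcal P^*$.*

The proof is given in Section VI-F. The scheme of [1, Theorem 3] corresponds to $U=X$. Region (5) is the secrecy region of [13], restricted to inputs in $\mathcal P^*$.

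## VI. Proofs

A superscript $\setminus i$ omits position $i$. For any variable $G$, telescoping $H(Z^i,Y_{i+1}^n|G)$ over $i$ gives
$$H(Y^n|G)-H(Z^n|G)=n\big[H(Y_Q|U_0)-H(Z_Q|U_0)\big],\quad U_0=(Q,G,Z^{Q-1},Y_{Q+1}^n).\tag{6}$$

### A. Two lemmas

Let $S=(X,t_{\{X\}}(Z))$. It is a function of $(X,Z)$, and also of $(X,Y)$.

**Lemma 1.** *If $J$ is lossless, then $H(J|S^n)=o(n)$.*

*Proof.* Ahlswede and Gács [9] showed that for an indecomposable pair $(Z,Y)$ there is $\gamma<1$ with $I(V;Y)\le\gamma I(V;Z)$ whenever $V-Z-Y$. Our pair is indecomposable given each value of $S$. Hence there is $\gamma<1$ such that every $V-(S,Z)-Y$ satisfies
$$I(V;Z|S,Y)=I(V;Z|S)-I(V;Y|S)\ge(1-\gamma)I(V;Z|S).$$
Put $V_i=(J,Z^{i-1},S^{\setminus i})$. Since the channel is memoryless,
$$\begin{aligned}H(J|X^n,Y^n)&=\sum_iI(J,Z^{i-1},X^{\setminus i},Y^{\setminus i};Z_i|X_i,Y_i)\ge\sum_iI(V_i;Z_i|S_i,Y_i)\\&\ge(1-\gamma)\sum_iI(V_i;Z_i|S_i)=(1-\gamma)H(J|S^n).\qquad∎\end{aligned}$$

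**Lemma 2.** *Consider a sequence of finite tuples $(U,V,X,Z,Y)$ with $U-X-(Z,Y)$, whose channels converge to $W$ and whose input laws converge to $P_X$. Suppose that*
$$I(V;X,Y|U,Z)\to0,\qquad I(V;Z|U,X,Y)\to0.$$
*Then there is an admissible pair $(U^*,T^*)$ for $W$ and $P_X$ such that, along a subsequence,*
$$\lim a(U)=a(U^*),\qquad \lim a(U,V)\le a(U^*)+H(T^*|U^*,Y).$$

*Proof.* We first bound the alphabets by Carathéodory's theorem. For each $u$, reweight the values of $V$, keeping the laws $P_{XZY|u,v}$ fixed. At most $|\mathcal X||\mathcal Z||\mathcal Y|+3$ values are needed to preserve $P_{XZY|u}$ and, given $U=u$, the quantities $H(X,Y|Z,V)$, $H(Z|X,Y,V)$ and $H(Y|V)-H(Z|V)$. Next reweight $U$. At most $|\mathcal X|+4$ values are needed to preserve the input law, $a(U)$, $a(U,V)$ and the two conditional informations. Now pass to a convergent subsequence.

In the limit both informations vanish, so $P(v|u,z)=P(v|u,x,y)$ whenever $P(u,x,z,y)>0$. As in the double Markovity argument [16], let $T$ be the vector $P(\cdot|U,Z)$. Then $(U,T)$ is admissible and $V-(U,T)-(Z,Y)$. Therefore
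$$a(U,V)-a(U)=I(V;Z|U,Y)\le H(T|U,Y).\qquad∎$$

### B. Proof of Theorem 1

**1) Replicas.** Let $\mathcal Z_0$ be the set of relay symbols that are possible under all inputs, and let $k=|\mathcal Z_0|$. For small $\theta>0$ define
$$W_\theta(z|x)=\frac{W(z|x)-(2\theta/k)\mathbf 1\{z\in\mathcal Z_0\}}{1-2\theta},\qquad W_\theta(z,y|x)=W_\theta(z|x)\,W(y|x,z).$$
This channel has the same support as $W$ and tends to $W$ as $\theta\to0$. Keep the law of $(G,X^n)$, but generate $(Z^n,Y^n)$ through $W_\theta$. Entropies under the original channel are written $H_W$.

A *mask* $B$ is an i.i.d. string, independent of all these variables. It turns $Z^n$ into $\tilde Z^n$ as follows.

| Mask symbol $B_i$ | Probability | $\tilde Z_i$ |
|---|---|---|
| keep | $1-2\theta$ | $Z_i$ |
| $z\in\mathcal Z_0$ | $\theta/k$ each | $z$ |
| $*$ | $\theta$ | a fresh uniform symbol of $\mathcal Z_0$ |

The channel from $X^n$ to $\tilde Z^n$ is exactly the original channel to the relay. A *replica* is the pair $(B,J(\tilde Z^n))$. It does not list the fresh symbols. Let $K_1,K_2,\dots$ be replicas drawn independently from the same $Z^n$.

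If $k=0$, take $W_\theta=W$ and keep every position. The argument below then holds with no lists.

**Lemma 3.** *For fixed $\theta$ and $m\ge1$,*
$$I(K^m;Z^n|G,X^n,Y^n)=o(n).\tag{7}$$
*There is also a function $\delta(\theta)\to0$, depending only on the alphabets, such that*
$$H(Y^n|G,K^m)-H(Z^n|G,K^m)\ge H_W(J,Y^n|G)-H_W(Z^n|G)-n\delta(\theta),\tag{8}$$
$$H(Y^n)\ge H_W(Y^n)-n\delta(\theta).\tag{9}$$

*Proof.* Let $\Phi$ consist of the $m$ masks and their fresh symbols. For each replica, the sequence $\tilde S_i=(X_i,t_{\{X_i\}}(\tilde Z_i))$ is a function of $(\Phi,X^n,Y^n)$. The left side of (7) is therefore at most
$$H(K^m|\Phi,X^n,Y^n)\le mH_W(J|S^n),$$
which is $o(n)$ by Lemma 1.

The left side of (8) equals $H(Y^n|G,Z^n)-H(Z^n|G,K^m,Y^n)$. This is nondecreasing in $m$, so take $m=1$. Set $\tilde Y_i=Y_i$ at kept positions, and draw $\tilde Y_i$ from $W(\cdot|X_i,\tilde Z_i)$ elsewhere. Then $(G,X^n,\tilde Z^n,\tilde Y^n)$ has the original law.

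Let $\Xi$ consist of the mask and the values $(Z_i,Y_i,\tilde Z_i,\tilde Y_i)$ at the positions not kept. Then $H(\Xi)\le n\delta(\theta)/2$ for a suitable $\delta(\theta)=O(H_b(2\theta))$. Given $\Xi$, the two sides of each of the following pairs determine each other:
$$(K_1,Y^n)\leftrightarrow(J(\tilde Z^n),\tilde Y^n),\qquad(K_1,Z^n)\leftrightarrow\tilde Z^n,\qquad Y^n\leftrightarrow\tilde Y^n.$$
Their entropies, with or without conditioning on $G$, differ by at most $H(\Xi)$. This proves (8) and (9). ∎

**2) The auxiliary variables.** Write $(X,Z,Y)=(X_Q,Z_Q,Y_Q)$, take $U_0$ from (6), and put $V=(U_0,K^m)$.

**Lemma 4.** *Fix $\theta$ and $\varepsilon>0$. There is an $m$ such that, for infinitely many $n$, some finite $U$ containing $U_0$ satisfies $U-X-(Z,Y)$, $(U,V)-(X,Z)-Y$, and*
$$I(U;X,Z|V)\le\varepsilon,\qquad I(V;X|U,Z)\le3\varepsilon,\qquad I(V;Z|U,X,Y)\le2\varepsilon,\tag{10}$$
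$$H(Y|U,V)-H(Z|U,V)\ge\tfrac1n\big[H(Y^n|G,K^m)-H(Z^n|G,K^m)\big]-\varepsilon.\tag{11}$$

*Proof.* For $z\in\mathcal Z_0$, the *$z$-list* is the subsequence of replicas whose masks have $z$ at position $Q$. Let $U_\ell$ consist of $U_0$ and the first $\ell$ members of every list.

Given $(Q,G,X^n,Z^n,Y^n)$, the lists are independent i.i.d. sequences. Their laws depend only on $Q$ and $Z^{\setminus Q}$. Hence $U_\ell-X-(Z,Y)$. The second Markov chain holds because $Y_Q$ is not used in forming $U_\ell$ or $V$.

The main observation is that
$$H(X|Z,V)\ge H(X|Z,U_m).\tag{12}$$
If $Z=z\notin\mathcal Z_0$, then $z$ determines $X$ by the all-or-one property, and both conditional entropies vanish. If $Z=z\in\mathcal Z_0$, we can simulate $K^m$ from $U_m$. For each of the $m$ replicas:

- Draw its mask symbol at position $Q$, and its fresh symbol if one is needed. Together with $z$, these determine $\tilde Z_Q\in\mathcal Z_0$.
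- Take the next unused member of the $\tilde Z_Q$-list, and replace its mask symbol at $Q$ by the one drawn.

At most $m$ members of any list are used. Given $(Q,G,X^n,Z^n,Y^n)$, the result has the law of $K^m$. Data processing proves (12).

The numbers $\phi_n(\ell)=H(X|Z,U_\ell)$ are bounded and nonincreasing in $\ell$. Pass to a subsequence on which $\phi_n(\ell)\to\phi(\ell)$ for every $\ell$. Choose $\ell$ with $\phi(\ell)\le\inf\phi+\varepsilon$, and set $U=U_\ell$.

Consider the event that $K^m$ contains at least $\ell$ members of every list. It is determined by $V$, and on it $U$ is a function of $V$. Its probability does not depend on $n$ and tends to one as $m\to\infty$. So we can fix $m$ with $I(U;X,Z|V)\le\varepsilon$ for all $n$. By (12), for large $n$ in the subsequence,
$$I(V;X|U,Z)\le\phi_n(\ell)-H(X|Z,V)+\varepsilon\le\phi_n(\ell)-\phi_n(m)+\varepsilon\le3\varepsilon.$$

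Next, by (7),
$$nI(V;Z|X,Y)\le\sum_iI(G,K^m,Z^{i-1},X^{\setminus i},Y^{\setminus i};Z_i|X_i,Y_i)=I(K^m;Z^n|G,X^n,Y^n)=o(n).$$
Also $I(U;X,Z,Y|V)=I(U;X,Z|V)\le\varepsilon$. Together these give the third bound in (10). The latter also gives $H(Y|U,V)\ge H(Y|V)-\varepsilon$. Since $H(Z|U,V)\le H(Z|V)$, identity (6) applied to $(G,K^m)$ yields (11). ∎

**3) The limit.** Let $\theta,\varepsilon\to0$, each time choosing $m$ and a large $n$ from Lemma 4. Since $I(V;X,Y|U,Z)=I(V;X|U,Z)$, the hypotheses of Lemma 2 hold. With (8) and (11), it gives an admissible pair $(U,T)$ for $W$ such that
$$\liminf_n\tfrac1n\big[H_W(J,Y^n|G)-H_W(Z^n|G)\big]\le H(Y,T|U)-H(Z|U).$$
Under $W$ we have $H(J,Y^n|G,X^n)\ge nH(Y_Q|X_Q)$, $H(Z^n|G,X^n)=nH(Z_Q|X_Q)$ and $H(Y,T|U,X)=H(Y|X)$. Subtracting these terms proves Theorem 1. ∎

### C. Proof of Theorem 2

Take codes achieving $(R_1,R_2)$ with $R_2=R_2^0(R_1)+r$, along a subsequence on which $P_{X_Q}$ converges. Treating $M_1,M_2$ as independent inputs to the $n$-letter channel shows that
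$$\tfrac1n\big(I(M_1;Z^n),\,I(M_2;Y^n)\big)\in\mathcal C(0).$$
By Fano's inequality the first coordinate is at least $R_1-o(1)$. Since $\mathcal C(0)$ is closed, the second is at most $R_2^0(R_1)+o(1)$.

Fano's inequality for user 2 now gives $I(M_2;J|Y^n)\ge nr-o(n)$. Hence $H(J|X^n,Y^n)\le H(J|M_2,Y^n)=o(n)$, and $J$ is lossless. Finally,
$$\begin{aligned}n(R_1+R_2)-o(n)&\le I(M_1;Z^n)+I(X^n;J,Y^n|M_1)\\&\le nC_1+\big[I(X^n;J,Y^n|M_1)-I(X^n;Z^n|M_1)\big].\end{aligned}$$
Apply Theorem 1 with $G=M_1$. Its right side is nonpositive, by (2) applied to each $P_{X|U=u}$. ∎

### D. Proof of Theorem 3

**1) Direct part.** The scheme is a special case of [3, Theorem 7], implemented by hashing as in [4]. Fix a pair allowed in (4), write $T=t(U,Z)=t'(U,X,Y)$, and let $r=a(U)+H(T|U,Y)$.

Use a random superposition code with cloud rate $R_U=[I(U;Z)-\varepsilon]_+$ and satellite rate $R_X=[I(X;Y,T|U)-\varepsilon]_+$. A layer of rate zero has one word and causes no errors. The relay decodes the cloud index, computes $T^n$, and sends a random hash of the two at rate $r$. The destination considers each codeword pair jointly typical with $Y^n$, computes its $T$-sequence using $t'$, and checks the hash.

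There are three kinds of false candidates. The probability that one survives vanishes under the following conditions.

- Wrong cloud: $R_U+R_X<I(X;Y)+r$. This holds by (1).
- Right cloud and different $T$-sequence: $R_X<I(X;Y|U)+r$. This holds because $a(U)\ge0$.
- Right cloud and the same $T$-sequence: $R_X<I(X;Y,T|U)$, since such a candidate is jointly typical with $(U^n,Y^n,T^n)$.

By (1) the total rate approaches $C_2+r$. Thus $r^*\ge\Gamma$.

**2) Converse, Cases 1 and 2.** Suppose that $C(r)=C_2+r$. For a capacity-achieving sequence of codes,
$$n(C_2+r)-o(n)\le I(X^n;J,Y^n)=I(X^n;Y^n)+H(J|Y^n)-H(J|X^n,Y^n).$$
We have $H(J)\le nr$ and $I(X^n;Y^n)=nI(X_Q;Y_Q)-[nH(Y_Q)-H(Y^n)]$. It follows that $J$ is lossless and
$$H_W(J|Y^n)=nr-o(n),\qquad H_W(Y^n)=nH_W(Y_Q)-o(n).\tag{13}$$
It also follows that $P_{X_Q}\to P_X\in\mathcal P^*$ along a subsequence. Apply Theorem 1 with constant $G$, and use $I(X^n;Z^n)\le nI(X_Q;Z_Q)$ and (1). We obtain an admissible pair with
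$$r\le a(U)+H(T|U,Y).$$

It remains to enforce $a(U)\ge0$. In Case 1 this is the less noisy condition.

In Case 2, each value $u$ either determines $X$, so that $H(T|Y,U=u)=0$, or has $\mathcal A(u)=\mathcal X$. Hence $H(T|U,Y)\le H(t_{\mathcal X}(Z)|Y)$. If $a(U)<0$, replace the pair by a constant $U$ and $T=t_{\mathcal X}(Z)$.

**3) Converse, Case 3.** Use the same codes and the construction of Section VI-B. Now $\mathcal Z_0=\mathcal Z$. We construct a function $G$ of $X^n$ that the relay can almost recover, and that records which symbols $J$ distinguishes at each position. In Steps 1–3, $\theta$ is fixed.

*Step 1: Influence of one position.* Let $\Omega$ be $\tilde Z^n$ with the fresh symbols replaced by $*$, and put $\tilde J=J(\tilde Z^n)$. For a triple $(i,z,z')$, let $f=f_{i,z,z'}(\Omega^{\setminus i})\in[0,1]$ be the total variation distance between two laws of $\tilde J$. In both, the stars outside position $i$ are filled uniformly. Position $i$ is set to $z$ in one and to $z'$ in the other. Put
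$$g=\mathbb E[f|Z^n],\qquad D=\mathbb E[f|X^n]=\mathbb E[g|X^n].$$
The function $g$ depends only on $Z^{\setminus i}$. Changing $Z_i$ from $z$ to $z'$ changes the law of one replica by at most $g$ in total variation.

Write $z\sim_xz'$ if $t_{\{x\}}(z)=t_{\{x\}}(z')$. The fresh symbols are independent given $(X^n,\Omega)$, so
$$H(\tilde J|\tilde S^n)\ge I(\tilde J;\tilde Z^n|\tilde S^n,\Omega)\ge\sum_iI(\tilde J;\tilde Z_i|X^n,\Omega,\tilde S_i).$$
The event $\Omega_i=*$ has probability $\theta$ and is independent of $(X^n,\Omega^{\setminus i})$. On it $\tilde Z_i$ is uniform. Pinsker's inequality and the triangle inequality therefore bound the $i$th term below by $(\theta/k)\,\mathbb E[f^2\mathbf 1\{z\sim_{X_i}z'\}]$, for every $z,z'$. By Lemma 1 and the Cauchy–Schwarz inequality, there are positive $\alpha_n\to0$ with
$$\frac1n\sum_{i,z,z'}\mathbb E\big[D\,\mathbf 1\{z\sim_{X_i}z'\}\big]\le\alpha_n.\tag{14}$$

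*Step 2: The relay can tell whether $D$ is small.* We use the following reverse hypercontractive inequality [10, Corollary 1.11]. Let $\nu=\prod_j\nu_j$, and let $\mathcal N$ independently resample each coordinate from $\nu_j$ with probability $\beta\in(0,1)$. Then every $f\ge0$ satisfies
$$\mathbb E_\nu\ln\mathcal Nf\ge\beta^{-1}\ln\mathbb E_\nu f^\beta.$$

Condition on $X^n$, let $\nu_j$ be the law of $\Omega_j$, and take $\beta=\theta/k$. Every entry of the kernel from $Z_j$ to $\Omega_j$ is at least $\beta$. So the kernel equals $\beta\nu_j+(1-\beta)P_j'$, where $P_j'$ is a kernel that also maps the law of $Z_j$ to $\nu_j$. Thus $g=(\bigotimes_jP_j')\mathcal Nf$. Jensen's inequality and $f^\beta\ge f$ give
$$\mathbb E[\ln g|X^n]\ge\beta^{-1}\ln D.\tag{15}$$

If $D=0$, then $g=0$. Otherwise put $\Lambda(s)=\ln\ln(e/s)$. By (15) and Markov's inequality, $\Lambda(g)-\Lambda(D)>t$ has probability at most $e^{-t}/\beta$. For $t\ge0$, the event $\Lambda(D)-\Lambda(g)>t$ implies $g>e^tD$, so it has probability at most $e^{-t}$. Hence
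$$\mathbb E\big[|\Lambda(g)-\Lambda(D)|\,\big|\,X^n\big]\le1+1/\beta.$$

Let $L_n=\Lambda(\sqrt{\alpha_n})/2$, which tends to infinity. If $\Lambda(\tau)$ is uniform on $[L_n,2L_n]$, then $\tau$ separates $g$ from $D$ with probability at most $(1+1/\beta)/L_n$. We can therefore fix thresholds $\tau_n$, with $\sqrt{\alpha_n}\le\tau_n\to0$, such that
$$\frac1n\sum_{i,z,z'}\Pr\big(\mathbf 1\{g\le\tau_n\}\ne\mathbf 1\{D\le\tau_n\}\big)\to0.$$
Let $G_i$ be the graph on $\mathcal Z$ whose edges are the pairs with $D\le\tau_n$, and let $G=(G_1,\dots,G_n)$. This is a function of $X^n$. Fano's inequality, applied to each edge indicator, gives
$$H(G|Z^n)=o(n).\tag{16}$$

*Step 3: The variable $T$.* Form $U_0$ and $V$ with this $G$. Let $T$ be the component of $Z=Z_Q$ in $G_Q$, a function of $(U_0,Z)$.

By (14), every pair $z\sim_Xz'$ is an edge of $G_Q$, except on an event of probability at most $\alpha_n/\tau_n$. This event is determined by $(U_0,X)$. Outside it, $T$ is a function of $(U_0,X,Y)$. Thus
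$$H(T|U_0,X,Y)\to0.\tag{17}$$

Let $\Theta=(Q,X^n,Z^{\setminus Q},Y^{\setminus Q})$. It determines $(U_0,X)$, and it is independent of $Z$ given $(U_0,X,T)$. Given $\Theta$, two values of $Z$ in the same component give laws of $K^m$ whose total variation distance is at most $m\sum g$, where the sum runs over the edges of $G_Q$. This bound has mean at most $mk^2\tau_n$. Since entropy is uniformly continuous on the fixed alphabet $\mathcal Z$, for each fixed $m$ we get
$$I(V;Z|U_0,X,T)\le I(K^m;Z|\Theta,T)\to0.\tag{18}$$

*Step 4: The limit.* Let $\theta,\varepsilon\to0$. Each time take $m$ and $U$ from Lemma 4, with $n$ so large that the errors in (16)–(18) tend to zero along the resulting sequence.

By (16), conditioning on $G$ decreases $H(Y^n)-H(Z^n)$ by at most $o(n)$. The same holds for $H(Y^n|K^m)-H(Z^n|K^m)$. Now use (6), (9) and (13) for the first bound below. For the second use (11), (13), and (8) with constant $G$. With $H(Z^n)\le nH(Z_Q)$, this gives
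$$a(U_0)\ge-o(1),\qquad a(U,V)\ge r-o(1).\tag{19}$$

By (10) and (18), $I(V;X|U,Z)\to0$ and
$$I(V;Z|U,X,T)\le I(V;Z|U_0,X,T)+I(U;X,Z|V)\to0.$$
By Pinsker's inequality, both $P_{V|U,Z}$ and $P_{V|U,X,T}$ are close on average to $P_{V|U,X,Z}$. Hence
$$\mathbb E\|P_{V|U,Z}-P_{V|U,X,T}\|_1\to0.$$

Positivity gives a constant $c>0$ with $W_\theta(z|x)\ge c$ for all small $\theta$. Consequently $P(x,z|u,t)\ge cP(x|u,t)P(z|u,t)$. The last limit therefore remains valid when $X$ and $Z$ are drawn independently given $(U,T)$. Averaging over $X$ gives $\mathbb E\|P_{V|U,Z}-P_{V|U,T}\|_1\to0$. Since $\mathcal Z$ is fixed, $I(V;Z|U,T)\to0$. It follows that
$$a(U,V)-a(U)=I(V;T|U)-I(V;Y|U)+o(1)\le H(T|U,Y)+o(1).$$

Set $U'=U$ if $a(U)\ge0$, and $U'=U_0$ otherwise. Since $H(T|U_0,Y)\ge H(T|U,Y)$, in both cases (19) gives
$$a(U')\ge-o(1),\qquad a(U',T)=a(U')+H(T|U',Y)\ge r-o(1).$$
The variable $T$ is a function of $(U',Z)$, and $H(T|U',X,Y)\to0$ by (17). Lemma 2, applied to $(U',T)$, gives a pair allowed in (4) with value at least $r$. Hence $r\le\Gamma$. ∎

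### E. Proof of Theorem 4

**1) The channel.** Let $d=128$, $\mathcal L=\{1,\dots,d\}$ and $\mathcal R=\{d+1,\dots,2d\}$. Regard $\mathcal X=\mathcal L\cup\mathcal R$ as a subset of $\mathbb Z_{257}$. Let $N$ be uniform on $\mathbb Z_{257}$ and independent of $X$.

The relay observes a label and a value. The label is drawn independently of $N$, as follows.

- If $X=\ell\in\mathcal L$, the label is $(\ell,?)$ with probability $1/(3d)$, and $(\ell,!)$ otherwise.
- If $X=b\in\mathcal R$, each label $(\ell,?)$ with $\ell\in\mathcal L$ has probability $1/(3d)$. The labels $(b,!)$ and $\star$ have probability $1/3$ each.

The value is $N+X$ if the label is $\star$, and $N$ otherwise.

The destination observes an independently chosen mode, together with
$$N\ \text{ w.p. }\frac1d,\qquad (N,X)\ \text{ w.p. }\frac\eta3,\qquad N+X\ \text{ otherwise}.$$

The relay's value is independent of $X$ and the label. The destination's marginal is equivalent to an erasure channel that reveals $X$ with probability $\eta/3$. So $C_2>0$, and $\mathcal P^*$ contains only the uniform law.

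Every input $x$ produces $(x,!)$ with probability at least $1/3$. Hence $Z$ can be degraded to an erasure channel that reveals $X$ with probability $1/3$. This proves stochastic degradedness, and also $I(U;Y)=\eta I(U;X)/3\le\eta I(U;Z)$.

Put $\Gamma_0=I(X;Z)-C_2$ for uniform $X$. By (1), an admissible pair with uniform input has value
$$a(U)+H(T|U,Y)=\Gamma_0+H(X|U,Z)-H(X|U,Y,T).\tag{20}$$

**2) One letter.** We show that every input law $(p_x)$, with support $\mathcal A$, satisfies
$$H(X|Z)\le H(X|Y,t_{\mathcal A}(Z)).$$
Then (20) gives $\Gamma\le\Gamma_0$. If $\mathcal A\subseteq\mathcal L$, the left side is zero.

Otherwise fix $b\in\mathcal A\cap\mathcal R$. Outputs produced by the same input and the same $N$ are adjacent. Every input shares a question-mark label with $b$. So all outputs produced by $\mathcal A$ with the same $N$ are connected, and $t_{\mathcal A}(Z)$ is a function of $N$.

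If $\mathcal A$ contains another $b'\in\mathcal R$, the label $\star$ connects $N$ with $N+b-b'$. Since 257 is prime, $t_{\mathcal A}(Z)$ is constant, and the inequality follows from degradedness.

If $\mathcal A\cap\mathcal R=\{b\}$, the right side is at least $H(X|Y,N)=H(X)/d$, whereas
$$H(X|Z)=\frac1{3d}\sum_{\ell\in\mathcal L}\left[p_\ell\log\frac{p_\ell+p_b}{p_\ell}+p_b\log\frac{p_\ell+p_b}{p_b}\right].$$
The first term in the bracket is at most $p_\ell\log(1/p_\ell)$. For one most likely $\ell$, bound the second term by $p_b\log(1/p_b)$. Every other $\ell$ has $p_\ell\le1/2$, so its second term is at most $p_\ell\log e\le2p_\ell\log(1/p_\ell)$. The sum is thus at most $3H(X)$, as required.

**3) Two letters.** Let $X_1,X_2$ be independent and uniform. If both lie in $\mathcal L$ or both in $\mathcal R$, let $U=(X_1,X_2)$. Otherwise let $U$ be their difference as integers, reduced modulo $d$. The second case has probability $1/2$. Given such a value of $U$, there are $2d$ equally likely pairs, and either input determines the other.

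The variable $T=(N_1,N_2)$ is admissible for $W\otimes W$. It is a function of the inputs and the destination's outputs. The relay reads $N_j$ directly unless label $j$ is $\star$. In that case, either $U$ reveals both inputs, or the other input lies in $\mathcal L$ and is named by its label. Either way the relay knows $X_j$ and can subtract it.

Fix a value $u$ of the second kind. Both labels carry question marks with probability $1/(9d)$. The labels $(\ell_1,?)$ and $(\ell_2,?)$ have exactly two explanations, $X_1=\ell_1$ and $X_2=\ell_2$, and these are equally likely. Hence
$$H(X_1,X_2|U=u,Z_1,Z_2)\ge\frac1{9d}.$$
Given $T$, the destination learns the pair unless both of its modes show only $N$. Hence
$$H(X_1,X_2|U=u,Y_1,Y_2,T)=\frac{\log(2d)}{d^2}.$$

The product channel is degraded, so $a(U)\ge0$. The direct part of Theorem 3 and (20), applied to $W\otimes W$, give
$$2r^*\ge2\Gamma_0+\frac12\left(\frac1{1152}-\frac1{2048}\right).$$
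Thus $r^*\ge\Gamma+7/73728$. ∎

### F. Proof of Theorem 5

**1) Direct part.** Use a superposition code with rates $R_U,R_X$. Relay 2 decodes and hashes the cloud index. Relay 1 decodes and hashes both indices. All decodings succeed if
$$R_U<I(U;Z_2),\qquad R_X<\min\{I(X;Z_1|U),\,I(X;Y|U)+r_1\},\qquad R_U+R_X<C_2+r_1+r_2,$$
where a layer of rate zero needs no individual constraint. Under (5), the total rate can approach $C_2+r_1+r_2$, which is the cut-set bound.

**2) Converse part.** Let $J_1,J_2$ be the relay messages. The argument leading to (13) shows that both are lossless, that $H(J_1,J_2|Y^n)=n(r_1+r_2)-o(n)$, and that $H(Y^n)=nH(Y_Q)-o(n)$. It also shows that the limit points of $P_{X_Q}$ lie in $\mathcal P^*$. Since $H(J_1)\le nr_1$, we have $H(J_2|Y^n)\ge nr_2-o(n)$.

By indecomposability and Lemma 1, $H(J_j|X^n)=o(n)$. Therefore
$$I(J_1,J_2;Z_1^n,Z_2^n,Y^n|X^n)=o(n).$$
Marton's inequality [14] states that a law on $n$-tuples, at divergence $\Delta$ nats from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{n\Delta/2}$. Apply it given $(X^n,J_1,J_2)$. After changing $o(n)$ output positions on average, the outputs are generated by $W^n$ independently of $(J_1,J_2)$ given $X^n$.

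By Fano's inequality, every joint entropy changes by $o(n)$. In particular $H(J_j|Z_j^n)=o(n)$. The entropies that we need involve one output sequence at a time. So we may now generate $Z_2$ from $Z_1$, and generate $Y$ independently of both given $X$.

Put $U=(Q,J_2,Z_2^{Q-1},Y_{Q+1}^n)$ and $U'=(Q,J_2,Z_1^{Q-1},Y_{Q+1}^n)$. Then $U-U'-X_Q$. Up to $o(n)$, identity (6) gives
$$H(J_2|Y^n)\le I(J_2;Z_2^n)-I(J_2;Y^n)\le n\big[I(U;Z_2)-I(U;Y)\big],$$
$$\begin{aligned}H(J_1|J_2,Y^n)&\le I(J_1;Z_1^n|J_2)-I(J_1;Y^n|J_2)\\&\overset{(a)}\le I(X^n;Z_1^n|J_2)-I(X^n;Y^n|J_2)\\&=n\big[I(X;Z_1|U')-I(X;Y|U')\big]\\&\overset{(b)}\le n\big[I(X;Z_1|U)-I(X;Y|U)\big].\end{aligned}$$
Step (a) adds $I(X^n;Z_1^n|J_1,J_2)-I(X^n;Y^n|J_1,J_2)$. This is nonnegative by (6), because $Z_1$ is less noisy than $Y$. Step (b) uses the concavity of $I(X;Z_1)-I(X;Y)$ in $P_X$, which is equivalent to the less noisy condition [15].

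The first bound, and the sum of the two bounds, give (5) up to $o(1)$. Bounding $|\mathcal U|$ by Carathéodory's theorem and taking a limit completes the proof. ∎

## Appendix: Derivation of the examples

*Example 1.* Under input $x$, the relay symbols $x$ and "erasure" are adjacent unless $Y$ determines which of them occurred. That would require $\epsilon\in\{p,1-p\}$. So $t_{\mathcal A}(Z)$ is constant, and (2) is the more capable condition. This condition holds for $\epsilon<H_b(p)$, as recalled in [2].

*Example 2.* Here $C_1=(1-H_b(p))/2$ and $C_2=(1-H_b(q))/2$. Exchanging the state labels and adding binary noise turns the relay's marginal into the destination's. Corollary 1 therefore gives $r^*=C_1-C_2$.

The bound of [6, Proposition 1] is the maximum, over $P_XP_{V|X,Z}$, of
$$\min\big\{I(X;Y,V)-I(V;X|Z),\ I(X;Y)+r-I(V;Z|X,Y)\big\}.$$
Take $X$ uniform, $V=(1,X)$ in state 1, and $V=(2,0)$ in state 2. The first term is $1/2+C_2-H_b(p)/2=C_1+C_2$, and the second is $C_2+r$. These are the two cut-set terms.

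*Example 3.* Every input law is in $\mathcal P^*$. The finest $T$ consists of the state and, in the first state, the relay's bit. So $H(T|U,Y)=\lambda H(X|U)$.

Write $H(X|U)=H_b(\alpha)$. Mrs. Gerber's lemma [17] says that the BSC output has entropy at least $H_b(\alpha*p)$ given $U$. Hence $0\le a(U)\le(1-\lambda)(1-H_b(\alpha*p))$. The upper bound is attained when $U$ is a fair bit and $P_{X|U}$ is BSC($\alpha$).
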